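# Input-to-state stable generalized Nash equilibrium seeking without steady-state oscillation: the roles of random dithers and communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking with a self-regulated dither is meant to stop oscillating at an equilibrium and to resume its search when the costs change. This paper asks whether that can be done robustly. The requirement is a discrete-time input-to-state stability estimate, in expectation and with no offset, valid after every jump of the measured costs. Disturbances are bounded and independent of the algorithm's random choices, but otherwise arbitrary. Strategies are scalar and lie in known compact intervals.

For smooth strongly monotone games with known constants and a coupled equality constraint, an algorithm with random dither signs and one common amplitude meets the requirement. Its error decays exponentially to $O(\sqrt\delta)$, where $\delta$ is the unknown disturbance level. No deterministic algorithm meets the requirement, even on decoupled quadratic games. With at least four players and no coupled constraint, no algorithm without communication meets it on a class of strongly monotone quadratic games, whatever its memory or randomization. Under strict diagonal dominance and without a coupled constraint, communication is unnecessary.

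## I. Introduction

Energy markets, wind farms and sensor networks are often run by agents that can measure their costs but have no formula for them. Extremum seeking control (ESC) lets such agents find a Nash equilibrium. Each adds a dither to its strategy and follows the gradient estimated from its measured cost [2], [3]. With Lagrange multipliers, the method extends to the generalized Nash equilibrium (GNE) of a game with coupled constraints [4].

A dither of fixed amplitude leaves a permanent oscillation, and two remedies have been studied. The first reduces the amplitude on a preset schedule. This gives exact convergence in games [3], [5], and exponential convergence for one agent [6]. However, either the gains vanish, so that late changes are followed slowly, or the demodulation gain grows without bound and amplifies noise.

The second remedy regulates the amplitude by feedback [7]–[10]. It was applied to games in [11]. Xiao, Cai and Wei [1], whose paper is the starting point here, proposed it for GNE seeking. Each of their players drives its own amplitude with its own high-pass filtered cost. They consider strongly monotone games, diagonally dominant quadratic games and stubborn players. The approach is delicate: the convergence claim of [8], which inspired their amplitude law, was refuted in [12]. The estimate stated in [1] has a residual term and allows no disturbance, and it is not used below.

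The underlying question is whether one algorithm can do three things:

- come to rest exactly at the equilibrium;
- stay near it under small disturbances;
- settle after a visible change in a time that does not depend on how long it has been at rest.

Definition 2 expresses these as one input-to-state stability (ISS) estimate. We know of no earlier ESC result of this form, even for one agent. Table I compares the approaches.

**Table I. Comparison with existing algorithms**

| Algorithms | Amplitude | Coupled constraint | ISS without offset proved |
|---|---|---|---|
| [2] | fixed | no | no |
| [4] | fixed | yes | no |
| [3], [6] | scheduled | no | no |
| [5] | scheduled | yes | no |
| [11] | feedback | no | no |
| [1] | feedback | yes | no |
| Theorem 1 | feedback | yes | yes |

The contributions, all within the model of Section II, are as follows.

1) An algorithm with random signs and a common amplitude is ISS on strongly monotone games (Theorem 1). It needs no bound on the disturbance.

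2) Randomness is necessary. No deterministic algorithm, even a centralized one, is ISS on decoupled quadratic games whose feasible set has more than one point (Theorem 2).

3) Communication is necessary. With four or more players and no coupled constraint, no algorithm in which each player sees only its own cost is ISS on the strongly monotone games with modulus $1/2$ and Lipschitz constant $50$ (Theorem 3). Arbitrarily small disturbances could wake its players one at a time and make them follow a divergent sequence of best responses.

4) Strict diagonal dominance removes the need for communication when there is no coupled constraint (Theorem 4). The two hypotheses used side by side in [1] therefore lead to different answers.

Several ideas come from elsewhere. Random perturbations neutralize arbitrary independent noise in stochastic approximation [13], and [14] studies what happens when the exploration leaks to an opponent. Expanding and contracting a scale variable is the zooming of quantized control [15]. Treating that variable as a biased random walk follows probabilistic trust-region methods [16]. The max-norm argument in Theorem 4 comes from asynchronous iterations [17]. The closest impossibility results are [18], [19]. They concern games in which uncoupled dynamics fail to converge, whereas the game of Theorem 3 is solved exponentially fast by ordinary gradient play.

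Section II formulates the problem and Section III proves Theorems 1–3. Section IV treats quadratic games, diagonal dominance and stubborn players. Section V gives an explicit example, and Section VI concludes.

## II. Problem Formulation

### A. Notations

The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. The projection onto a closed convex set $X$ is $\Pi_X$. We write $[u]^+=\max\{u,0\}$, and $x_S$ for the subvector of $x$ indexed by $S$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letter $C$ denotes constants whose value may change from line to line.

### B. Problem Formulation

Player $i\in\mathcal I=\{1,\dots,N\}$ has an unknown cost $J_i(x_i,x_{-i})$ and a known closed interval $\Omega_i\subset[-1,1]$. Let $\Omega=\prod_i\Omega_i$. The feasible set, assumed nonempty, is

$$X=\Big\{x\in\Omega:\sum_i x_i=\sum_i d_i\Big\},$$

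or $X=\Omega$ when there is no coupled constraint. A dithered strategy may leave $X$, but all plays lie in $Q=[-2,2]^N$. Let $F_i=\partial J_i/\partial x_i$. Fix $\ell\ge1$ and $0<m\le\ell$.

**Assumption 1.** The costs are $C^2$. Each $J_i$ and the map $F$ are $\ell$-Lipschitz on $Q$.

**Assumption 2.** $(x-x')^T(F(x)-F(x'))\ge m\|x-x'\|^2$ on $Q$.

The class of games satisfying both assumptions is denoted by $\mathcal M(m,\ell)$.

**Definition 1.** The variational GNE is the point $x^*\in X$ such that $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$.

**Lemma 1.** Let $\alpha=m/\ell^2$ and $\rho=(1-m^2/\ell^2)^{1/2}$. Under Assumptions 1–2, the map

$$P(x)=\Pi_X(x-\alpha F(x))\tag{1}$$

is a $\rho$-contraction of $X$ with fixed point $x^*$.

*Proof:* The projection is nonexpansive and $1-2\alpha m+\alpha^2\ell^2=\rho^2$. The fixed-point equation is equivalent to Definition 1. ∎

Time is discrete. At time $t$ the profile $x(t)\in Q$ is played and player $i$ measures

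$$y_i(t)=J_i(x(t))+\theta_i(t)x_i(t)+\eta_i(t).\tag{2}$$

Here $\theta_i$ is a fluctuation of the marginal cost and $\eta_i$ is measurement noise. Both are arbitrary sequences fixed in advance. They have *level* $\delta$ if $|\theta_i(t)|,|\eta_i(t)|\le\delta$. Random disturbances independent of everything else are covered by conditioning.

An *algorithm* is any sequence of measurable maps $x(t)=f_t(\omega,y(0),\dots,y(t-1))$, where $\omega$ is a random seed. It is *deterministic* if it ignores $\omega$. It is *uncoupled* if $x_i(t)$ depends only on $t$, $\omega$ and the past of $y_i$. Uncoupled players may thus share a clock and a seed, but they exchange no messages.

Let $h\in(0,1]$ and $T\ge1$. An *$h$-jump at time $T$* is any way of producing $y(0),\dots,y(T)$ causally from the plays, possibly with randomness independent of $\omega$, which guarantees for all $i$ that

$$|y_i(t)|\le 1/h\quad(t\le T),\qquad |y_i(T)-y_i(T-1)|\ge h .$$

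It models an arbitrary past that ends in a change every player can see.

**Definition 2.** An algorithm is *ISS* on a class of games if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. Suppose that an $h$-jump occurs at time $T$, and that (2) holds at times $T+1,\dots,t-1$ for a game in the class and disturbances of level $\delta$. Then

$$\mathbb E\|x(t)-x^*\|\le\beta(1/h,\,t-T)+\gamma(\delta).\tag{3}$$

**Remark 1.** The play $x(t)$ includes the dither, so (3) with $\delta=0$ excludes steady-state oscillation. The settling time may depend on the size of the jump in any way, but not on $T$.

## III. Main Results

### A. The Seeking Algorithm

The players are divided into groups that share an amplitude. In the *common-amplitude* version there is one group $S=\mathcal I$, with $X_S=X$. In the *private-amplitude* version, defined for $X=\Omega$, the groups are $S=\{i\}$, with $X_S=\Omega_i$.

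The algorithm keeps an estimate $\hat x\in X$ and an amplitude in $(0,1]$ for each group. Let $a_i$ be the amplitude of the group containing $i$. Choose

$$q\in(\rho,1)\ \text{ with }q^N\ge0.9,\qquad K=\frac{1000\sqrt N}{1-q},\qquad \kappa=\frac1{20\sqrt N K\ell}.$$

Time is split into frames of $N+1$ plays. In the frame starting at $t$, the players draw fresh independent uniform signs $s_i=\pm1$ and play

$$x(t)=\hat x,\qquad x(t+i)=\hat x+a_is_i\mathbf e_i\quad(i\in\mathcal I).$$

Let $\Delta_S$ be the largest value of $|y_i(t')-y_i(t'-1)|$ over $i\in S$ and times $t'\ge1$ in the frame. A group $S$ with amplitude $a$ then computes its next state $(\hat x_S',a')$ by

$$
\begin{aligned}
g_i&=s_i\,\frac{y_i(t+i)-y_i(t)}{a},\qquad \tilde x_S=\Pi_{X_S}(\hat x_S-\alpha g_S),\\
(\hat x_S',\tilde a)&=\begin{cases}(\tilde x_S,\ qa)&\text{if }\|\tilde x_S-\hat x_S\|\le Ka\quad\text{(step)},\\(\hat x_S,\ 2a)&\text{otherwise}\quad\text{(hold)},\end{cases}\\
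a'&=\max\{\tilde a,\ \min\{1,\kappa\Delta_S\}\}.
\end{aligned}\tag{4}
$$

A hold requires $Ka<2\sqrt N$, so amplitudes stay in $(0,1]$. The last line is a rectified form of the high-pass amplitude feedback of [1].

With the coupled constraint, $\tilde x_i=\Pi_{\Omega_i}(\hat x_i-\alpha(g_i+\mu))$, where the multiplier $\mu$ enforces the constraint. The players must therefore agree on three scalars per frame: $\mu$, $\|\tilde x-\hat x\|$ and $\Delta_{\mathcal I}$. We assume that the network computes these exactly between frames.

**Theorem 1.** The common-amplitude algorithm (4) is ISS on $\mathcal M(m,\ell)$, with or without the coupled constraint. In the situation of Definition 2,

$$\mathbb E\|x(t)-x^*\|\le \frac Ch\,e^{-(t-T)/C}+C\sqrt\delta,\tag{5}$$

where $C$ depends only on $N,m,\ell,q$.

Since $Q$ is bounded, we may assume $\delta\le1$. Put $\sigma=\sqrt\delta$ and $c_0=6\sqrt N$. The next lemma holds for both versions of (4) and uses only Assumption 1.

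**Lemma 2.** Consider a frame starting at time $T+2$ or later, and a group $S$ with amplitude $a$.

(i) If $a\ge\sigma$, then $\|\tilde x_S-P_S(\hat x)\|\le c_0a$.

(ii) If $a<\sigma$ and $\|P_S(\hat x)-\hat x_S\|>7K\sigma$, then the group holds with conditional probability at least $1/2$.

(iii) $\kappa\Delta_S\le\frac12\max\{\sigma,a_1,\dots,a_N\}$.

*Proof:* By (2) and Taylor's formula,

$$g_i=F_i(\hat x)+\bar\theta_i+R_i+s_i\nu_i/a,\qquad |\bar\theta_i|\le\delta,\quad |R_i|\le\ell a/2,\quad|\nu_i|\le4\delta .$$

Here $\bar\theta_i=\theta_i(t+i)$ and $\nu_i=(\theta_i(t+i)-\theta_i(t))\hat x_i+\eta_i(t+i)-\eta_i(t)$. Neither depends on the signs of this frame. Since $\alpha\le\alpha\ell\le1$, claim (i) follows from $\delta\le a^2\le a$.

For (ii), drop the index $S$ and suppose that the sign vectors $s$ and $-s$ both lead to a step. Set

$$u=\hat x-\alpha(F(\hat x)+\bar\theta),\qquad \xi_i=s_i\nu_i/a,\qquad\pi^0=\Pi(u),\qquad\pi^\pm=\Pi(u\mp\alpha\xi).$$

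Then $\|\pi^\pm-\hat x\|\le(K+\sqrt N)a\le2Ka$. Firm nonexpansiveness of the projection gives $\|\pi^0-\pi^\pm\|^2\le\pm\alpha\,\xi^T(\pi^0-\pi^\pm)$. Adding these two inequalities yields

$$\|\pi^0-\pi^+\|^2\le\alpha\,\xi^T(\pi^--\pi^+)\le\frac{4\sqrt N\delta}{a}\cdot4Ka\le16K^2\sigma^2 .$$

Hence $\|P(\hat x)-\hat x\|\le\sqrt N\delta+4K\sigma+2Ka\le7K\sigma$, a contradiction. At least one vector of each pair $\pm s$ therefore leads to a hold.

For (iii), amplitudes shrink by at most the factor $q$ per frame. Consecutive plays thus differ by at most $4\sqrt NK\max_ja_j$. This gives $\Delta_S\le4\sqrt NK\ell\max_ja_j+6\delta$, and the choice of $\kappa$ finishes the proof. ∎

*Proof of Theorem 1:* Let $e=\|\hat x-x^*\|$. Lemma 1 gives $(1-\rho)e\le\|P(\hat x)-\hat x\|\le2e$. Define

$$b=\frac{7K\sigma}{1-\rho},\qquad z=[e-b]^+,\qquad\Lambda=\frac{80N}{(1-q)^2},\qquad V=\frac{z^2}{a}+\Lambda a .$$

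We bound the value $V'$ after one frame. If $a\ge\sigma$, Lemma 2(iii) gives $a'=\tilde a$.

*Case 1: $a\ge\sigma$ and the group steps.* By Lemma 2(i), $z'\le\rho z+c_0a$. Convexity gives $z'^2\le\rho z^2+c_0^2a^2/(1-\rho)$. Since $c_0^2/(q(1-\rho))\le\Lambda(1-q)/2$,

$$V'\le\frac\rho q\,\frac{z^2}a+\frac{1+q}2\,\Lambda a .$$

*Case 2: $a\ge\sigma$ and the group holds.* Now $V'=z^2/(2a)+2\Lambda a$. Also $Ka<2e+c_0a$, so $Ka\le4(z+b)$. If $Ka\le8b$, then $2\Lambda a\le C\sigma$. Otherwise $Ka\le8z$, and $K^2\ge512\Lambda$ gives $2\Lambda a\le z^2/(4a)$. In both situations $V'\le\frac34V+C\sigma$.

*Case 3: $a<\sigma$.* Here $a'\le2\sigma$. A hold gives $z'^2/a'\le z^2/(2a)$. A step gives

$$\frac{z'^2}{a'}\le\frac{(z+Ka)^2}{qa}\le\frac54\,\frac{z^2}a+10K^2\sigma .$$

If $z>0$, a hold has probability at least $1/2$ by Lemma 2(ii). So the conditional mean of $V'$ is at most $\frac78V+C\sigma$. This bound is immediate if $z=0$.

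Together the cases give, for a constant $\lambda_0<1$,

$$\mathbb E[V'\mid\text{past}]\le\lambda_0V+C\sigma .\tag{6}$$

The jump at time $T$ activates the last line of (4). Hence $a\ge q\kappa h$ and $V\le C/h$ at the first frame that starts at time $T+2$ or later. Every play in a frame satisfies $\|x-x^*\|\le b+z+a\le b+2V$. Iterating (6) proves (5). ∎

**Remark 2.** Inequality (6) can be started at any frame, so the algorithm also recovers from changes that produce no jump. If the game is eventually fixed and the disturbances tend to zero, then $\mathbb E\|x(t)-x^*\|\to0$. If $\delta=0$, Case 3 never occurs and every realization converges exponentially.

### B. Randomness Is Necessary

**Theorem 2.** Suppose that $X$ has more than one point. No deterministic algorithm is ISS on a class containing the games $J_i=\frac m2(x_i-p_i)^2+c_i$ for all $p\in X$ and $c\in\mathbb R^N$. In particular, none is ISS on $\mathcal M(m,\ell)$ when $\ell\ge3m$.

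*Proof:* Assume (3). Take $p\ne\bar p$ in $X$ and a large integer $n$. For $0\le k\le n$ put

$$p^k=p+\frac kn(\bar p-p),\qquad J_i^k(x)=\frac m2(x_i-p_i^k)^2+\frac m2(p_i^k-p_i)^2 .$$

The equilibrium of $J^k$ is $p^k$, and $J^k(p^k)=J^0(p^k)$. Hence, on $Q$ and with $C$ independent of $n$,

$$|J_i^k-J_i^{k-1}|\le C/n,\qquad|J_i^k(x)-J_i^0(x)|\le C\|x-p^k\|.\tag{7}$$

Choose an integer $\tau\ge1$ with $\beta(n,\tau)\le1/n$. Let $T_k=1+k\tau$ for $k\le n$, and $T_{n+1}=\infty$. Give the algorithm $y(0)=0$, and $y(t)=J^k(x(t))$ for $T_k\le t<T_{k+1}$. At each $T_k$ add $\pm1/n$ to every $y_i$, with the sign chosen so that $y_i$ changes by at least $1/n$. For large $n$ this is a $(1/n)$-jump.

The run is deterministic. Thus, for any of the games $J^k$, the difference $y(t)-J^k(x(t))$ is a fixed sequence and is an admissible noise $\eta$. We read the same run in three ways.

First, let $1\le k\le n$. On $(T_{k-1},T_{k+1})$ it is a run of $J^{k-1}$ with noise of level $C/n$. Therefore

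$$\|x(t)-p^{k-1}\|\le1/n+\gamma(C/n)\qquad(T_k\le t<T_{k+1}).$$

Second, this bound and (7) show that everything after $T_0$ is a run of $J^0$, with a noise level $\delta_n$ that tends to zero as $n\to\infty$. Hence $\limsup_t\|x(t)-p\|\le\gamma(\delta_n)$.

Third, after $T_n$ it is a noise-free run of $J^n$, so $x(t)\to\bar p$.

It follows that $\|\bar p-p\|\le\gamma(\delta_n)$, which is false for large $n$. ∎

### C. Communication Is Necessary

In this subsection $X=\Omega$.

**Definition 3.** A *silent path* is a sequence $p^0,\dots,p^n$ in $\Omega$ such that, for each $k\ge1$:

- $p^k$ is obtained from $p^{k-1}$ when one player $j_k$ switches to its best response;
- for every $i\ne j_k$, the cost $J_i(x)$ is constant as $x_{j_k}$ ranges over $[-2,2]$ with $x_{-j_k}=p^{k-1}_{-j_k}$.

Such a move may change the other players' gradients, but it does not change the costs they measure while standing still.

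**Theorem 3.** Let $J$ satisfy Assumptions 1–2, with $F(x^*)=0$. Suppose that silent paths lead from points arbitrarily near $x^*$ to a fixed point $v\ne x^*$. Let $\mathcal C$ be any class that contains $J$ and

- the tilted games $J_i(x)-F_i(p)(x_i-p_i)$, for $p\in\Omega$ near $x^*$;
- the decoupled games $J_i(x_i,p_{-i})$, for $p\in\Omega$, in which each player faces stubborn opponents.

Then no uncoupled algorithm is ISS on $\mathcal C$. In particular, none is ISS on $\mathcal M(m,\ell)$ when $N\ge4$, $\Omega=[-1,1]^N$, $m\le1/2$ and $\ell\ge50$.

The last assertion follows from the quadratic game of Section V. The proof uses noise to hide what a resting player could learn from its remaining dither.

**Lemma 3.** Run one algorithm in two experiments over a finite horizon, with the same fixed $y(0)$ and $y(1)$. For $t\ge2$ let $y(t)=\phi_t+\xi(t)$ in the first and $y(t)=\psi_t+\xi(t)$ in the second. Here $\phi_t,\psi_t$ are functions of $\omega$ and the earlier measurements. The $\xi(t)$ are independent, independent of $\omega$, and uniform on $[-w(t),w(t)]^N$. Then the total variation distance between the two laws of $(\omega,y)$ is at most

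$$2\,\mathbb E\min\Big\{1,\sum_t\|\phi_t-\psi_t\|_1/w(t)\Big\},$$

where the expectation is taken in the first experiment.

*Proof:* Given $\omega$, the two laws have the same constant density on their supports. The distance is therefore the probability, in the first experiment, that $\|y(t)-\psi_t\|_\infty>w(t)$ for some $t$. At time $t$ this has conditional probability at most $d_t=\|\phi_t-\psi_t\|_1/w(t)$. The total probability is at most

$$\Pr\Big(\sum_td_t>1\Big)+\mathbb E\sum_td_t\,1\Big\{\sum_{s\le t}d_s\le1\Big\}.$$

Each term is at most $\mathbb E\min\{1,\sum_td_t\}$. ∎

*Proof of Theorem 3:* Assume that an uncoupled algorithm satisfies (3). Fix a small $\delta_0\in(0,1)$. Take a silent path $p^0,\dots,p^n=v$ that starts near $x^*$, with $\|F(p^0)\|\le\delta_0/2$. Define games in $\mathcal C$ by

$$J_i^0(x)=J_i(x)-F_i(p^0)(x_i-p_i^0),\qquad J_i^k(x)=J_i(x_i,p^k_{-i})\quad(1\le k\le n).$$

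Let $x^{*k}$ be their equilibria. Enlarge $\ell$ if necessary so that all these costs are $\ell$-Lipschitz. Let $\mathcal R$ be the set of pairs $(i,k)$ with $k=0$ or $i=j_k$. Then

$$x_i^{*k}=p_i^k,\qquad J_i^k(x^{*k})=J_i(p^k)\qquad\text{for }(i,k)\in\mathcal R.\tag{8}$$

Fix $h\le\delta_0/4$ with $\max_{i}\max_Q|J_i|+3\le1/h$. All measurements below are then bounded by $1/h$. Finally, let $\zeta\in(0,1)$.

*Step 1: a schedule built backwards.* Put $w_0=h/2$. Given $w_r$, set $\epsilon_r=\zeta2^{-r}w_r$ and choose $w_{r+1}\in(0,w_r]$ with $\gamma(w_{r+1})\le\epsilon_r$.

Put $r_n=0$. For $k=n,\dots,0$, choose an integer $\tau_k\ge1$ with $\beta(1/h,\tau_k)\le\epsilon_{r_k}$, and set $r_{k-1}=r_k+\tau_k+1$. Define

$$t_f=r_{-1},\quad t_k=t_f-r_k,\quad T_k=t_{k-1}+1,\quad w(t)=w_{t_f-t},\quad\epsilon(t)=\epsilon_{t_f-t}.$$

Thus $t_{-1}=0$, $t_n=t_f$ and $t_k-T_k=\tau_k$. Both $w$ and $\epsilon$ are nondecreasing in $t$, and

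$$\beta(1/h,t-T_k)+\gamma(w(t-1))\le2\epsilon(t)\quad(t_k\le t\le t_f),\qquad\sum_t\frac{\epsilon(t)}{w(t)}\le2\zeta .\tag{9}$$

Let $\xi(t)$ be uniform noise of width $w(t)$, as in Lemma 3.

*Step 2: a real and an ideal experiment.* In the real experiment $y(0)=0$ and $y(1)=\mathbf 1$, which is an $h$-jump at $T_0=1$. For $2\le t<t_0$, let $y(t)=J^0(x(t))+\xi(t)$. For $k\ge1$ and $t_{k-1}\le t<t_k$, let

$$y(t)=J(x(t))+\xi(t)+2h\,\mathbf e_{j_k}1\{t=T_k\}.\tag{10}$$

After time $1$, this is a run of $J$ with disturbances of level $\delta_0$.

The ideal experiment replaces $J(x(t))$ in (10) by $J(\bar x(t))$. Here $\bar x(t)=p^{k-1}$, except that $\bar x_{j_k}(t)=x_{j_k}(t)$ when $T_k<t<t_k$.

For $(i,k)\in\mathcal R$, let $I_{ik}=[t_k,T_{k'}]$, where $k'>k$ is the next move of player $i$. If there is no such move, let $I_{ik}=[t_k,t_f]$. This is the interval during which player $i$ should rest at $p_i^k$. Set

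$$Z_{ik}=\sum_{t\in I_{ik}}|x_i(t)-p_i^k|/w(t).$$

Because the path is silent, the ideal measurement of player $i$ is $J_i(p^k)+\xi_i(t)$ at all times of $I_{ik}$ before its right endpoint.

*Step 3: resting players stay at rest.* We claim that

$$\mathbb E_{\rm ideal}\min\{1,Z_{ik}\}\le12\ell\zeta\qquad\text{for }(i,k)\in\mathcal R.\tag{11}$$

Consider a reference experiment that follows the ideal one through time $T_k$. If $k\ge1$, it gives the pulse $2h$ at time $T_k$ to every player. After $T_k$ it uses $y(t)=J^k(x(t))+\xi(t)$.

This experiment has an $h$-jump at $T_k$. For $k\ge1$, the reason is that $\bar x(T_k)=\bar x(T_k-1)$ and $|\xi_i|\le h/2$. By (3) and (9),

$$\mathbb E_{\rm ref}\sum_{t=t_k}^{t_f}\|x(t)-x^{*k}\|/w(t)\le4\zeta .$$

In particular $\mathbb E_{\rm ref}Z_{ik}\le4\zeta$, by (8).

Now modify the reference experiment by giving player $i$ the measurement $J_i(p^k)+\xi_i(t)$ for all $t\ge t_k$. By (8), this changes the noiseless part of its measurement by at most $\ell\|x(t)-x^{*k}\|$. By Lemma 3, the law changes by at most $8\ell\zeta$ in total variation.

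For the same $\omega$ and $\xi$, player $i$ receives identical measurements in the modified and ideal experiments before the right endpoint of $I_{ik}$. Since the algorithm is uncoupled, its plays on $I_{ik}$ are identical too. This proves (11).

*Step 4: the real play follows the path.* Whenever $\bar x_i(t)\ne x_i(t)$, we have $t\in I_{ik}$ and $\bar x_i(t)=p_i^k$ for some $(i,k)\in\mathcal R$. Therefore

$$\sum_{t=t_0}^{t_f-1}\|J(x(t))-J(\bar x(t))\|_1/w(t)\le N\ell\sum_{\mathcal R}Z_{ik}.$$

By Lemma 3 and (11), the real and ideal laws differ by at most $C\zeta$. The constant depends on $N,n,\ell$, but not on $\zeta$.

Every player's last interval $I_{ik}$ contains $t_f$, and there $p_i^k=v_i$. Hence $\|x(t_f)-v\|\le4\sum_{\mathcal R}\min\{1,Z_{ik}\}$. It follows that

$$\mathbb E_{\rm real}\|x(t_f)-v\|\le C\zeta .$$

On the other hand, (3) for the game $J$ and the jump at time $1$ gives

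$$\mathbb E_{\rm real}\|x(t_f)-x^*\|\le\zeta+\gamma(\delta_0).$$

Letting $\zeta\to0$ yields $\|v-x^*\|\le\gamma(\delta_0)$. This is false for small $\delta_0$. ∎

**Remark 3.** Games with silent paths are special, but discarding them does not restore a uniform estimate. Each use of (3) above has a finite horizon and uniform noise at every time after the jump. By Lemma 3, the resulting inequality passes to $C^1$ limits of games in $\mathcal M(m,\ell)$. The last assertion of Theorem 3 therefore holds for every $C^1$-dense subclass of $\mathcal M(m,\ell)$.

## IV. Special Cases

### A. General Quadratic Cost Functions

Let $J_i(x)=\frac12x^TD^ix$ with $D^i$ symmetric, and let $\Omega=[-1,1]^N$. Then $F(x)=Dx$, where $D_{ij}=D^i_{ij}$. The entries of $D^i$ outside row and column $i$ affect neither $F$ nor the equilibrium. They can be chosen to make a divergent sequence of best responses silent.

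**Lemma 4.** Let $N\ge4$ and let $D+D^T$ be positive definite. Suppose that a real number $\lambda$ with $|\lambda|>1$ and a vector $v$ with no zero entry satisfy

$$\lambda\sum_{l\le j}D_{jl}v_l+\sum_{l>j}D_{jl}v_l=0\qquad(j\in\mathcal I).\tag{12}$$

Then some quadratic game with $F(x)=Dx$ satisfies the hypotheses on $J$ in Theorem 3.

*Proof:* Scale $v$ into $\Omega$. By (12), one round of best responses in the order $1,\dots,N$ takes $\lambda^{-k}v$ to $\lambda^{1-k}v$, for every $k\ge1$. These paths stay in $\Omega$, start arbitrarily near $x^*=0$, and reach $v$.

Fix $i$. Let row and column $i$ of $D^i$ be given by row $i$ of $D$, and put $D^i_{jj}=0$ for $j\ne i$. The moves of player $j\ne i$ leave $J_i$ unchanged if

$$\lambda\sum_{l<j}D^i_{jl}v_jv_l+\sum_{l>j}D^i_{jl}v_jv_l=0 .$$

These are $N-1$ linear equations in the free unknowns $D^i_{jl}v_jv_l$, with $j<l$ and $j,l\ne i$. The coefficient columns are $\mathbf e_j+\lambda\mathbf e_l$.

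A vector $u$ orthogonal to all columns has $u_j=-\lambda u_l$ whenever $j<l$. Take three indices $j<k<l$ different from $i$, with $l$ the largest such index. Then $-\lambda u_l=u_j=\lambda^2u_l$, so $u_l=0$ and hence $u=0$. The columns span, so the equations are solvable. ∎

### B. Diagonally Dominant Games and Stubborn Players

Theorem 3 exploits divergent best responses. The following nonlinear form of the diagonal dominance condition of [1], [2] excludes them.

**Assumption 3.** $X=\Omega$, and $\partial F_i/\partial x_i-\sum_{j\ne i}|\partial F_i/\partial x_j|\ge m$ on $Q$ for all $i$.

Under Assumptions 1 and 3, the absolute row sums of $I-\alpha\nabla F$ are at most $1-\alpha m\le\rho$. Hence $P$ is a $\rho$-contraction in the maximum norm, and its fixed point $x^*$ is the unique Nash equilibrium.

**Theorem 4.** The private-amplitude algorithm (4), which is uncoupled, satisfies (5) on the games obeying Assumptions 1 and 3.

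*Proof:* Put $c=(1-\rho)/10$ and $L=c_0/c$, so that $K\ge16L$. We use a block length $n$, an exponent $r\ge N$ and a constant $B$. They are chosen large in this order, independently of $\delta$. Define

$$e_i=|\hat x_i-x_i^*|,\qquad b=B\sigma,\qquad u_i=[e_i-b]^+/a_i,$$

$$M=\max\{b,\ \max_ie_i,\ L\max_ia_i\},\qquad W=M^r\prod_i(1+u_i).$$

Call a frame *accurate* for player $i$ if $a_i\ge\sigma$. By Lemma 2, each frame has the following properties.

(a) An accurate step gives $e_i'\le\rho M+c_0a_i\le(1-9c)M$. Any other step changes $e_i$ by at most $K\sigma$.

(b) $La_i'\le\max\{qLa_i,M/2\}$. Indeed, an accurate hold requires $a_i\le4M/K$, and any other hold has $a_i<\sigma\le M/(4L)$. Lemma 2(iii) handles the last line of (4).

(c) $u_i'\le(u_i+K)/q$.

Consider a block of $n$ frames, conditionally on its past. Write $M_0$ for the initial value of $M$, and mark final values by a bar. By (a) and (b), throughout the block

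$$M\le M_0+nK\sigma\le(1+nK/B)M_0.$$

Take $B$ so large that $nK/B\le c$ and $(1+nK/B)^r\le2$. By (c),

$$1+\bar u_i\le H(1+u_i),\qquad H=(1+nK)q^{-n}.\tag{13}$$

Let $\mathcal O$ be the set of players with $e_i>(1-4c)M_0$ at the start of the block. Up to its first accurate step, a player $i\in\mathcal O$ has $e_i\ge(1-5c)M_0$. For large $B$ it therefore has

$$|P_i(\hat x)-\hat x_i|\ge e_i-\rho(1+c)M_0\ge4cM_0>7K\sigma .$$

If it makes an accurate step, then $4cM_0\le2Ka_i$ in the frame of its first one. In that frame $u_i\le K/c$, so $1+\bar u_i\le H(1+K/c)$.

Let $A$ be the event that it makes no accurate step. On $A$,

$$1+\bar u_i\le u_i\,a_i/\bar a_i+H .$$

A hold multiplies $1/a_i$ by at most $1/2$, and a step by at most $1/q$. On $A$ every accurate frame is a hold, and Lemma 2(ii) applies to the other frames. Conditioning frame by frame gives

$$\mathbb E[1_Aa_i/\bar a_i]\le\lambda_1^n,\qquad\lambda_1=\frac14+\frac1{2q}.$$

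With $U=H(1+K/c)\lambda_1^{-n}$, we obtain

$$\mathbb E(1+\bar u_i)\le\lambda_1^n(u_i+U)\qquad(i\in\mathcal O).\tag{14}$$

Since $q^N\ge0.9$, we have $\lambda_1q^{-N}<1$ and $q\lambda_1>1/2$. So $n$ can be chosen with

$$8H^{N-1}\lambda_1^n\le1,\qquad U<c\,2^n,\qquad q^n\le1/2 .$$

Then choose $r$ with $(1-c)^rH^N\le1/2$. There are three cases.

*Case 1: $u_i\ge U$ for some $i\in\mathcal O$.* By (13) and (14), $\mathbb E\bar W\le4H^{N-1}\lambda_1^nW\le W/2$.

*Case 2: $u_i<U$ on $\mathcal O$, and $b<(1-4c)M_0$.* A player with $e_i>(1-2c)M_0$ has $a_i>2cM_0/U$, which is at least $\sigma$ for large $B$. It cannot hold $n$ times, since that would give $\bar a_i>2M_0$. It therefore makes an accurate step, and (a) gives $\bar e_i\le(1-7c)M_0$.

Every other player ends with $\bar e_i\le(1-c)M_0$, by (a). Property (b) gives $L\bar a_i\le(1-c)M_0$ for all $i$. Hence $\bar M\le(1-c)M_0$ and $\bar W\le W/2$.

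*Case 3: $u_i<U$ on $\mathcal O$, and $b\ge(1-4c)M_0$.* Every player with $u_i>0$ belongs to $\mathcal O$. Thus $\bar W\le2H^N(2b)^r(1+U)^N\le C\sigma^r$.

In all cases $\mathbb E\bar W\le W/2+C\sigma^r$. As in Theorem 1, the jump gives $a_i\ge q\kappa h$ for all $i$, so initially $W\le Ch^{-N}$. After $j$ blocks,

$$\mathbb EM\le(\mathbb EW)^{1/r}\le C\,(h^{-1}2^{-j/r}+\sigma).$$

Each play satisfies $\|x-x^*\|\le CM_0$, where $M_0$ is the value at the start of its block. This proves (5). ∎

**Remark 4.** Suppose that some players are stubborn: they keep fixed strategies and do not dither. Assumptions 1–3 pass to the game among the other players. Theorems 1 and 4 therefore hold for that game, provided that its feasible set is nonempty and is the one used in (4).

## V. Example

This section verifies by direct calculation the game used in Theorem 3. Let $\Omega=[-1,1]^4$ and

$$
\begin{aligned}
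J_1&=\tfrac12x_1^2+2x_1x_2-4x_2x_3+8x_2x_4-8x_3x_4,\\
J_2&=\tfrac12x_2^2-x_1x_2-x_1x_3+2x_1x_4-2x_3x_4,\\
J_3&=\tfrac12x_3^2+2x_3x_4-2x_1x_2+2x_1x_4-4x_2x_4,\\
J_4&=\tfrac12x_4^2-x_3x_4-\tfrac12x_1x_2+\tfrac12x_1x_3-x_2x_3 .
\end{aligned}
$$

Then

$$F(x)=(x_1+2x_2,\ x_2-x_1,\ x_3+2x_4,\ x_4-x_3)^T.$$

This map is $\frac12$-strongly monotone and $3$-Lipschitz, and $x^*=0$. On $Q$, every cost gradient has norm at most $\sqrt{2420}<50$. So the game, its small tilts and its decoupled versions lie in $\mathcal M(1/2,50)$.

Start from $r\mathbf 1$ with $0<|r|\le1/2$, and let the players respond in the order $1,2,3,4$. Each moves from $r$ to $-2r$. Table II lists $r^{-1}\partial J_i/\partial x_j$ along the line on which player $j$ moves. Every entry is zero.

**Table II. Effect of each move on the other players' costs**

| Mover $j$ | Line ($s$ free) | $J_1$ | $J_2$ | $J_3$ | $J_4$ |
|---|---|---|---|---|---|
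| 1 | $(s,r,r,r)$ | | $-1-1+2$ | $-2+2$ | $-\frac12+\frac12$ |
| 2 | $(-2r,s,r,r)$ | $-4-4+8$ | | $4-4$ | $1-1$ |
| 3 | $(-2r,-2r,s,r)$ | $8-8$ | $2-2$ | | $-1-1+2$ |
| 4 | $(-2r,-2r,-2r,s)$ | $-16+16$ | $-4+4$ | $-4-4+8$ | |

For every $k$, a silent path of $4k$ moves thus leads from $(-2)^{-k}\mathbf 1$ to $v=\mathbf 1$. For $N>4$, add players with costs $\frac12x_i^2$ who remain at zero. This proves the last assertion of Theorem 3. By Theorem 1, the same class of games admits an ISS algorithm once the players share their amplitude.

## VI. Conclusions

In the discrete-time model studied here, a dither can vanish at the GNE without loss of input-to-state stability. Random signs and a common amplitude achieve this in strongly monotone games with a coupled equality constraint. Deterministic algorithms cannot achieve it. Without a coupled constraint, uncoupled algorithms achieve it under strict diagonal dominance, but strong monotonicity alone is insufficient once there are four players. We have not settled the uncoupled case for two or three players, or an exact criterion between diagonal dominance and (12). Plant dynamics and unknown local constraints also remain to be treated.
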